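# REPLAY MOVES THE BBP TRANSITION: EXACT LIMITS OF COMPACT MEMORY FOR A DRIFTING GAUSSIAN SPIKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learners often replace past inputs by a compact summary, such as a few principal components or a small generative model. We determine what this costs in a solvable model of feature learning. Each task has $\Theta(n)$ Gaussian inputs in dimension $n$ with one spike. The spike drifts as a stationary Gaussian process with summable autocorrelation $r$, positive spectral density and $r(1)\ne0$. As $n\to\infty$, we find the exact optimal tracking accuracy over all learners that carry $o(n^2)$ bits between tasks, whatever their architecture or running time. It solves a scalar equation, and $O(n\log n)$ bits suffice to approach it. Let $\lambda$ be the signal strength of one task, normalized so that its Baik–Ben Arous–Péché (BBP) transition is at $1$. Such learners can track the feature if and only if $\lambda\sum_{j\ge0}r(j)^2>1$. Replaying a constant number of recent tasks succeeds as soon as $\lambda\sum_{j\in\mathbb Z}r(j)^2>1$, and strictly below this second threshold no learner succeeds. Between the thresholds, a learner with replay tracks the feature, while a learner with subquadratic memory never finds it, however many tasks it sees.

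## 1 INTRODUCTION

A network trained on a changing stream must decide what to keep of its past. Replay keeps the inputs. Other methods keep a summary: importance weights, a protected subspace or a generator. Can a well-designed summary do everything that replay does? Worst-case task sequences are known to require large memories (Knoblauch et al., 2020; Chen et al., 2022), but these results do not say what replay is worth on ordinary statistical data.

The Storage, Compression and Targets framework (Anonymous, 2027) suggests a precise form of the question. It describes feature learning as a BBP transition in the covariance of a layer's inputs (Baik et al., 2005), and it shows that static summaries can become stale when representations change. Its necessity theorem concerns exact protection of old outputs and accepts a generator in place of the inputs. It leaves open how much must be stored to learn structure *across* tasks. We study this question in its spiked model, with a spike that drifts and may be invisible in every single task.

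For a fixed feature, particular one-pass algorithms lose a logarithmic factor in sample size (Dey, 2026; Kovačević et al., 2026). Memory–sample lower bounds for arbitrary algorithms are also known for several fixed-target problems (Sharan et al., 2019; Dudeja & Hsu, 2024; Garg et al., 2026). In those problems more data eventually compensate for less memory. Under drift, we show that waiting does not compensate: bounded memory moves the phase transition itself.

The closest precursors concern specific algorithms or unlimited memory. Manoel et al. (2017) analyze mini-batch message passing for a fixed signal, through a recursion of the same type as ours. Celentano et al. (2020) prove that message passing is optimal among first-order methods. With all data available, Ghasemian et al. (2016) predicted a threshold of our two-sided form for dynamic community detection; see Yang et al. (2024) for rigorous results. To our knowledge, the optimal accuracy over *all* subquadratic-memory learners has not been determined for a drifting feature.

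Our contributions, all in the model of Sec. 2.1, are as follows:

- We determine the optimal accuracy of learners with $o(n^2)$ bits, with a converse that is uniform in time and a matching polynomial-time learner (Thm. 3.1).
- We determine the threshold for learners with unlimited memory, and attain it by replaying a window of constant length (Thm. 3.2).
- We deduce a phase in which tracking is possible but needs quadratic memory, so that no compact generator can substitute for replay (Cor. 3.3).

## 2 FEATURE LEARNING UNDER DRIFT

### 2.1 Tasks and Learners

The features $\theta_t\in\mathbb R^n$, $t\in\mathbb Z$, form a centered stationary Gaussian process with $\mathbb E\,\theta_i\theta_j^\top=r(i-j)\,\mathbb I$. Throughout, $r$ is fixed and

$$r(0)=1,\qquad r(1)\neq0,\qquad \sum_j|r(j)|<\infty,\qquad \hat r(\omega):=\sum_jr(j)e^{\mathrm ij\omega}>0\ \text{ for all }\omega .$$

Given the features, the tasks are independent. Task $t$ is a matrix $X_t\in\mathbb R^{n\times P}$ with independent columns

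$$x\sim\mathcal N\big(0,\ \mathbb I+\rho\,\theta_t\theta_t^\top/n\big).$$

We fix $\rho>0$, let $P/n\to\alpha\in(0,\infty)$, and put $\lambda=\rho^2\alpha$. The spectrum of a single task reveals its feature exactly when $\lambda>1$.

A *learner with $S$ bits* has states $M_t=f_t(M_{t-1},X_t)\in\{0,1\}^S$ and outputs a unit vector $v_t$ determined by $M_t$. The maps are arbitrary measurable functions. They may depend on the model, the horizon and a random seed that costs no memory. The learner sees the whole current task, and the state includes everything that it carries forward: weights, buffers and generators. Define

$$\mathrm{OPT}_n(S,t)=\sup_{\text{learners}}\ \mathbb E\,(v_t\cdot\theta_t)^2/n .$$

We write $S=\infty$ for a learner with access to all of $X_1,\dots,X_t$.

### 2.2 A Scalar Filter

Let $\vartheta_t$ be a scalar Gaussian process with autocorrelation $r$. An *observation of strength $s$* is $\vartheta_t+\xi_t/\sqrt s$, with independent standard Gaussian noise. If every $\vartheta_j$, $j\le t$, is observed with strength $s$, the explained variance of $\vartheta_t$ is given by the Szegő–Kolmogorov formula (Grenander & Szegő, 1958):

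$$F(s)=1-\frac1s\Big[1-\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+s\hat r(\omega)\big)\,d\omega\Big)\Big],\qquad F(0)=0 .$$

Let $q_*$ be the largest solution in $[0,1)$ of

$$q=F(s(q)),\qquad s(q)=\frac{\lambda q}{1+\rho q}.\tag{1}$$

Two sums govern the thresholds:

$$\kappa_+=\sum_{j\ge0}r(j)^2,\qquad \kappa=\sum_{j\in\mathbb Z}r(j)^2=2\kappa_+-1 .$$

## 3 THE COST OF FORGETTING PAST INPUTS

**Theorem 3.1** (Exact limit of compact memory). *For every $\varepsilon>0$ there are $\delta,C>0$ such that, for all large $n$:*

*(a) $\mathrm{OPT}_n(\delta n^2,t)\le q_*+\varepsilon$ for every $t\ge1$.*

*(b) $\mathrm{OPT}_n(Cn\log n,t)\ge q_*-\varepsilon$ for every $t\ge C\log n$, and a polynomial-time learner achieves this.*

*Moreover, $q_*>0$ if and only if $\lambda\kappa_+>1$.*

In particular, $\mathrm{OPT}_n(S,t)\to q_*$ whenever $n\log n\ll S\ll n^2$ and $t\gg\log n$. Across this whole range, extra memory brings no asymptotic gain.

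The proof of (a) maintains an approximate Gaussian integration-by-parts formula for the posterior. Reading a task changes the posterior covariance by a resolvent of that task's sample covariance. Discarding the task replaces the resolvent by its conditional expectation given the memory. With $o(n^2)$ bits, this is essentially a multiple of the identity. What remains is the covariance update of the scalar filter.

### 3.1 What Replay Adds

**Theorem 3.2** (The threshold with replay).

*(a) If $\lambda\kappa>1$, there are constants $W,C,c>0$ with the following property. For large $n$ and every $t\ge C\log n$, a polynomial-time learner that stores at most $W$ recent tasks and one vector has $\mathbb E(v_t\cdot\theta_t)^2/n\ge c$. It uses $O(n^2\log n)$ bits.*

*(b) If $\lambda\kappa<1$, then $\sup_t\mathrm{OPT}_n(\infty,t)\to0$.*

Say that a learner *tracks* the feature if its expected squared overlap stays bounded away from zero as $n\to\infty$.

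**Corollary 3.3** (Three phases). *The memory needed to track the feature is as follows.*

| Signal strength | Memory |
|---|---|
| $\lambda>1/\kappa_+$ | $O(n\log n)$ bits suffice |
| $1/\kappa<\lambda\le1/\kappa_+$ | $o(n^2)$ bits fail at every horizon; $O(n^2\log n)$ bits suffice |
| $\lambda<1/\kappa$ | no amount suffices |

The two sums have a simple heuristic reading. Read against an estimate with small squared overlap $q$, a task yields an observation of strength about $\lambda q$. Without replay, each task is read using only the present and the past, which gives $\kappa_+$. With replay, it can be read again using later tasks, which gives $\kappa$.

The ratio of the thresholds is $2-1/\kappa_+$, so for slow drift replay is worth almost a doubling of the data rate. For $r(j)=a^{|j|}$ with $0<a<1$, the middle phase is

$$\frac{1-a^2}{1+a^2}<\lambda\le1-a^2 .$$

## 4 DISCUSSION

In the middle phase, the memory needed is within a logarithmic factor of that needed to store one task. The summaries used by Anonymous (2027), namely top eigenvectors and low-rank Gaussian generators, therefore fail there whenever the learner's total state has $o(n^2)$ bits. So does every other summary of that size.

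The results concern one Gaussian spike, unlabeled inputs and known model parameters. The converse does not force a quadratic memory to consist of raw samples, and it does not restrict a network whose weights already occupy $\Theta(n^2)$ bits. Our learners start $O(\log n)$ tasks before the horizon; running staggered copies gives an estimate at every later time, at the price of one more logarithmic factor. We leave open the exact accuracy with a replay window of given length, and the critical case $\lambda\kappa=1$.

## A THE SCALAR FILTER AND THE RESOLVENT

**Notation.** Put $u_t=\theta_t/\sqrt n$ and $\bar\rho=\rho/(1+\rho)$. We write $X_t=\sqrt\rho\,u_ta_t^\top+Z_t$, where $a_t$ and $Z_t$ have independent standard Gaussian entries. Constants $C$ may depend on the model and on fixed parameters, but not on $n$, the horizon or the learner. Limits of random quantities are in probability.

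### A.1 The Scalar Recursion

For $\sigma\in(0,1)$, let $q(\sigma)$ be the unique root in $(0,1)$ of

$$\frac1{1-q}=\frac1\sigma+s(q).\tag{2}$$

Uniqueness holds because the left side is convex, the right side is concave, and the left side is smaller at $q=0$.

The *scalar recursion* proceeds as follows. Let $\sigma_t$ be the conditional variance of $\vartheta_t$ given what has been observed so far. Put $q_t=q(\sigma_t)$, and observe $\vartheta_t$ with strength $s_t=s(q_t)$. By (2), the conditional variance becomes $1-q_t$. For both initializations below, $\sigma_t>0$ because $\hat r>0$, and $\sigma_t<1$ because $r(1)\ne0$.

**Lemma A.1.** *(a) $q_*>0$ if and only if $\lambda\kappa_+>1$.*

*(b) If the recursion starts with exact knowledge of $(\vartheta_j)_{j\le0}$, then $\limsup q_t\le q_*$.*

*(c) If it starts with one observation of $\vartheta_1$ of strength $s(q_1)$, for any $q_1\in(0,1)$, then $\liminf q_t\ge q_*$.*

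*Proof.* The operator $K=(r(i-j))_{i,j\ge0}$ on $\ell^2$ is bounded and bounded below. Let $\mathbf r=Ke_0$. If the variable at lag $j$ is observed with strength $s^{(j)}\in[0,\infty]$, the explained variance is

$$\sup_{\beta\in\ell^2}\Big\{2\beta\cdot\mathbf r-\beta\cdot K\beta-\sum_j\beta_j^2/s^{(j)}\Big\}.\tag{3}$$

Thus $F(s)=\int sx^2/(1+sx)\,d\nu(x)$, where $\nu$ is the spectral measure of $K$ at $e_0$. The map $q\mapsto F(s(q))$ is increasing, strictly concave and less than $1$, with slope $\lambda\kappa_+$ at zero. This proves (a). It also shows that $F(s(q))>q$ on $(0,q_*)$ and $F(s(q))<q$ above $q_*$.

Let $F_J(s)$ and $F^J(s)$ be the values of (3) with strength $s$ at lags $0,\dots,J$, and strength $0$ or $\infty$, respectively, at larger lags. Then $F_J\uparrow F$, because finitely supported vectors are dense. Also $F^J\downarrow F$. Indeed, the maximizers are bounded in $\ell^2$, and weak upper semicontinuity bounds $\lim F^J$ by the objective for $F$ at a weak limit.

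(b) For $\bar q=\limsup q_t$, we have $\bar q\le F^J(s(\bar q+\eta))$ for all $J$ and $\eta>0$. Hence $\bar q\le F(s(\bar q))$, and $\bar q\le q_*$.

(c) Assume $\lambda\kappa_+>1$. Choose $J$ with $\lambda F_J'(0)=\lambda\sum_{j=0}^Jr(j)^2>1$. Then choose $0<p\le\min(q_1,\dots,q_{J+1})$ with $F_J(s(p))\ge p$. If the $J$ values before $q_t$ are at least $p$, then

$$1-\big(1/\sigma_t+s(p)\big)^{-1}\ge F_J(s(p))\ge p,$$

so $q_t\ge p$ by (2). Thus $\underline q=\liminf q_t>0$. As in (b), $\underline q\ge F(s(\underline q))$, which gives $\underline q\ge q_*$. ∎

### A.2 Reading One Task

Let $X$ be a task with feature $\theta$, where $|\theta|^2/n\to1$, and put $A=XX^\top/n$. Fix $\sigma\in(0,1)$ and set

$$q=q(\sigma),\quad s=s(q),\quad \tau=\frac{1-q}\sigma=\frac1{1+s\sigma},\quad \zeta=\frac{1/\sigma+\rho\alpha}{\bar\rho},\quad\zeta_1=\frac{1+\rho\alpha}{\bar\rho}.$$

By Baik & Silverstein (2006), $\|A\|$ tends to $\zeta_1$ if $\lambda>1$, and to $(1+\sqrt\alpha)^2\le\zeta_1$ otherwise. Fix $\zeta_0\in(\zeta_1,\zeta)$ and define

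$$B=\bar\rho\min(A,\zeta_0)-\rho\alpha\,\mathbb I,\qquad R=(\mathbb I-\sigma B)^{-1}.$$

The minimum acts on eigenvalues and is inactive with probability tending to one.

**Lemma A.2.** *(a) $R$ and $BR$ have bounded operator norm. As functions of $X$, they are $C/\sqrt n$-Lipschitz in Frobenius norm.*

*(b) $\operatorname{tr}R/n\to\tau$. If $m,w$ have norm $O(\sqrt n)$ and are independent of $X$ given $\theta$, then*

$$w\cdot Rm=\tau\,w\cdot m+\Big(\frac q{1-\sigma}-\tau\Big)\frac{(w\cdot\theta)(\theta\cdot m)}n+o(n).$$

*(c) If also $|m|^2/n\to1-\sigma$ and $m\cdot\theta/n\to1-\sigma$, then $|Rm|^2/n\to q$.*

*Proof.* (a) Each matrix is $\varphi(A)$ for a bounded $\varphi$ such that $x\mapsto\varphi(x^2)$ is Lipschitz. It is a block of this last function applied to $n^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Lipschitz functions act on symmetric matrices with the same Lipschitz constant in Frobenius norm.

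(b) By the Marchenko–Pastur law, $\operatorname{tr}(\zeta-A)^{-1}/n$ tends to the smaller root $\mathfrak m$ of $\zeta=1/\mathfrak m+\alpha/(1-\mathfrak m)$. The substitution $\mathfrak m=\bar\rho(1-q)$ turns this equation into (2), whose other root is negative. Since $\sigma R=(\zeta-A)^{-1}/\bar\rho$ with high probability, $\operatorname{tr}R/n\to\tau$.

Let $u=\theta/|\theta|$, let $x=X^\top u$, and let $Z'$ contain the other $n-1$ rows of $X$ in an orthonormal basis that starts with $u$. The Schur complement formula gives

$$\frac1{u\cdot(\zeta-A)^{-1}u}=\zeta-\frac\zeta n\,x\cdot\big(\zeta-Z'^\top Z'/n\big)^{-1}x\ \longrightarrow\ \zeta-\frac{(1+\rho)\alpha}{1-\mathfrak m}=\frac1{\bar\rho}\Big(\frac1{1-q}-\frac sq\Big).$$

By (2), the last bracket is $(1-\sigma)/(q\sigma)$, so $u\cdot Ru\to q/(1-\sigma)$. Rotation invariance makes $\mathbb E[R\mid\theta]$ a combination of $\mathbb I$ and $uu^\top$. Bilinear forms concentrate by (a).

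(c) Apply (b) with $\sigma$ replaced by a nearby $x$, keeping $m$ and $\zeta_0$ fixed:

$$\frac1n\,m\cdot(x^{-1}-B)^{-1}m\ \longrightarrow\ (1-\sigma)\Big[\sigma(1-q(x))+(1-\sigma)\frac{xq(x)}{1-x}\Big].$$

The left side has bounded second derivative in $x$, so first derivatives converge. At $x=\sigma$, the left derivative is $|Rm|^2/n$. On the right, the terms containing $q'(\sigma)$ cancel and leave $q$. ∎

## B NO COMPACT MEMORY BEATS THE FILTER

We prove Thm. 3.1(a). The invariant below is an approximate Stein kernel (cf. Ledoux et al., 2015). Memory enters only through the following selection bound, in the style of Russo & Zou (2016).

**Lemma B.1.** *Let $Y$ be a centered random vector, independent of a $\sigma$-field $\mathcal A$, with $\mathbb Ee^{w\cdot Y}\le e^{\nu^2|w|^2/2}$ for all $w$. For any discrete random variable $J$,*

$$\mathbb E\big|\mathbb E[Y\mid\mathcal A,J]\big|^2\le2\nu^2\,\mathrm{Ent}(J),$$

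*where $\mathrm{Ent}$ is Shannon entropy in nats.*

*Proof.* Condition on $\mathcal A$. On an event of probability $p$, Jensen's inequality shows that the conditional mean $\mu$ of $Y$ satisfies $w\cdot\mu\le\nu^2|w|^2/2+\log(1/p)$. Hence $|\mu|^2\le2\nu^2\log(1/p)$. Average over the values of $J$. ∎

### B.1 The Invariant

Fix $L$ and a learner with $\delta n^2$ bits, where $\delta\le1$. Shift time so that its output is produced at time $L$. If it has seen fewer than $L$ tasks, give it earlier tasks that it ignores.

Let $\mathcal G_0$ contain the seed, all tasks up to time $0$, and all features $\theta_j$ with $j\le0$. Given $\mathcal G_0$, the vector $\theta=(\theta_1,\dots,\theta_L)$ is Gaussian, with some mean $m^0$ and a deterministic covariance $\Sigma^0\otimes\mathbb I$. Let $\Sigma^t$ be the conditional covariance of $(\vartheta_1,\dots,\vartheta_L)$ after $t$ steps of the recursion in Lemma A.1(b).

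We construct vectors $m^t=(m_1^t,\dots,m_L^t)$ with $\mathbb E|m^t|^2\le Cn$, and let $\mathcal G_t$ be generated by $\mathcal G_{t-1}$, $M_t$ and $m^t$.

A *test field* is a random map $\theta\mapsto g(\theta)\in\mathbb R^n$ that is $C^1$ and uniformly bounded together with its derivative. Write $D_jg$ for its Jacobian in $\theta_j$. Two linear functionals of $g$ are *equivalent*, written $\simeq$, if their difference has the form

$$\mathbb E[h\cdot g]+\sum_j\mathbb E\langle\Delta_j,D_jg\rangle,\qquad \mathbb E|h|^2+\sum_j\mathbb E\|\Delta_j\|_F^2\le C(\delta+o(1))\,n .\tag{4}$$

Here $h$ and $\Delta_j$ do not depend on $g$. At stage $t$, they are functions of $\theta$, $\mathcal G_0$ and $X_1,\dots,X_t$.

**Proposition B.2.** *For $0\le t\le L$, every $i\le L$, and $\mathcal G_t$-measurable test fields $g$,*

$$\mathbb E\big[(\theta_i-m_i^t)\cdot g\big]\simeq\sum_j\Sigma^t_{ij}\,\mathbb E\operatorname{tr}D_jg .\tag{5}$$

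*Proof.* For $t=0$, this is Gaussian integration by parts. Assume (5) at $t-1$. Write $m=m^{t-1}$, $\Sigma=\Sigma^{t-1}$, $X=X_t$ and $\sigma=\Sigma_{tt}=\sigma_t$. Use $B$ and $R$ from App. A.2 with this $\sigma$.

*Step 1: adding the task.* Let $p(X\mid\theta_t)$ be the density of the task. With $\rho_\theta=\rho/(1+\rho|\theta_t|^2/n)$, its score is

$$\psi=\nabla_{\theta_t}\log p=\rho_\theta A\theta_t-\rho_\theta\Big(\frac Pn+\rho_\theta\frac{\theta_t\cdot A\theta_t}n\Big)\theta_t .$$

We have $\rho_\theta\to\bar\rho$ and $\theta_t\cdot A\theta_t/n\to\alpha(1+\rho)$. These quantities and $\|A\|$ have bounded moments of every order. Therefore

$$\mathbb E|\psi-B\theta_t|^2=o(n).\tag{6}$$

Let $V=\mathbb I+\rho\theta_t\theta_t^\top/n$. The Gaussian Fisher information formula, together with $\theta_t\cdot V^{-1}\theta_t\le n/\rho$, gives

$$\mathbb E[(w\cdot\psi)^2\mid\theta]=\frac{P\rho^2}{n^2}\Big[(w\cdot V^{-1}\theta_t)^2+(w\cdot V^{-1}w)(\theta_t\cdot V^{-1}\theta_t)\Big]\le\frac{2\rho P}n|w|^2.\tag{7}$$

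Now let $g$ depend on both $\mathcal G_{t-1}$ and $X$. For each fixed $X$, the product $p(X\mid\theta_t)g$ is a test field at stage $t-1$. Apply (5) to it and integrate over $X$.

Since $D_t(pg)=p\,(D_tg+g\psi^\top)$, two new terms appear. The main term gains $\Sigma_{it}\mathbb E[\psi\cdot g]$. The remainder (4) gains $\mathbb E[\Delta_t\psi\cdot g]$. Given $\theta$, the matrix $\Delta_t$ is independent of $X$, so (7) gives $\mathbb E|\Delta_t\psi|^2\le C\,\mathbb E\|\Delta_t\|_F^2$. Using (6), we obtain

$$\mathbb E\big[(\theta_i-m_i-\Sigma_{it}B\theta_t)\cdot g\big]\simeq\sum_j\Sigma_{ij}\,\mathbb E\operatorname{tr}D_jg .\tag{8}$$

*Step 2: solving for the new term.* The matrix $H=BR$ is symmetric, bounded and a function of $X$ alone. Replacing $g$ by $Hg$ therefore preserves the form (4). Make this replacement in (8) with $i=t$. Since $H(\mathbb I-\sigma B)=B$,

$$\mathbb E\big[(B\theta_t-Hm_t)\cdot g\big]\simeq\sum_j\Sigma_{tj}\,\mathbb E\langle H,D_jg\rangle .$$

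Adding $\Sigma_{it}$ times this relation to (8) gives

$$\mathbb E\big[(\theta_i-m_i-\Sigma_{it}Hm_t)\cdot g\big]\simeq\sum_j\mathbb E\big\langle\Sigma_{ij}\mathbb I+\Sigma_{it}\Sigma_{tj}H,\ D_jg\big\rangle .\tag{9}$$

Define $m_i^t$ by rounding $m_i+\Sigma_{it}Hm_t$ to the grid $n^{-1/2}\mathbb Z^n$. The rounding error has norm at most $1$ and is absorbed in $h$. Moreover $\mathbb E|m^t|^2\le Cn$, so $\mathrm{Ent}(m^t)=O(n\log n)$.

*Step 3: forgetting the task.* Restrict (9) to $\mathcal G_t$-measurable fields. On its right side, $H$ may then be replaced by $\bar H=\mathbb E[H\mid\theta,\mathcal G_t]$.

By Lemma A.2(a), $\mathbb E\|H(X)-H(Z_t)\|_F^2=O(1)$. By rotation invariance, $\mathbb EH(Z_t)=\eta_n\mathbb I$. Since $\sigma H=R-\mathbb I$ and the spike does not affect the limiting trace,

$$\eta_n\to\eta=\frac{\tau-1}\sigma=-\frac{s_t}{1+s_t\sigma}.$$

The matrix $H(Z_t)-\eta_n\mathbb I$ is independent of $(\theta,\mathcal G_{t-1})$. By Gaussian concentration, it satisfies the hypothesis of Lemma B.1 with $\nu^2=C/n$. Taking $J=(M_t,m^t)$ gives

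$$\mathbb E\|\bar H-\eta\mathbb I\|_F^2\le\frac Cn\big(\delta n^2+n\log n\big)+o(n).$$

So $H$ may be replaced by $\eta\mathbb I$ up to equivalence. The resulting coefficient $\Sigma_{ij}+\eta\Sigma_{it}\Sigma_{tj}$ is the covariance after observing $\vartheta_t$ with strength $s_t$. This is $\Sigma_{ij}^t$. ∎

### B.2 Proof of Theorem 3.1(a)

By truncation, (5) extends to fields that are affine in $\theta$ with $g$ and $D_jg$ square integrable. Take $t=i=L$, and write $m=m_L^L$, $e=\theta_L-m$ and $v=v_L$. Recall that $\Sigma_{LL}^L=1-q_L$.

Use the three fields $g=m$, $g=e$ and $g=v\,(v\cdot e)$. By Cauchy–Schwarz in (4), with $\epsilon_n=C(\delta+o(1))^{1/2}$,

$$|\mathbb E\,e\cdot m|\le\epsilon_nn,\qquad \big|\mathbb E|e|^2-(1-q_L)n\big|\le\epsilon_nn,\qquad \mathbb E(v\cdot e)^2\le1+\epsilon_nn .$$

Since $\mathbb E|\theta_L|^2=n$, the first two bounds give $\mathbb E|m|^2\le(q_L+3\epsilon_n)n$. Hence

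$$\big(\mathbb E(v\cdot\theta_L)^2/n\big)^{1/2}\le(q_L+3\epsilon_n)^{1/2}+(\epsilon_n+1/n)^{1/2}.$$

By Lemma A.1(b), choose $L$ with $q_L\le q_*+\varepsilon/2$. Then choose $\delta$ small. No constant depends on the learner or on the original horizon. ∎

## C LEARNERS THAT ATTAIN THE THRESHOLDS

### C.1 Finding the Feature from a Random Start

We sum products of covariances along paths that never reuse a sample, adapting the self-avoiding walks of Hopkins & Steurer (2017).

Split each task into $k$ disjoint batches of size $\lfloor P/k\rfloor$. For a batch $b$ with data $X^{(b)}$, put

$$B_b=\rho\big(X^{(b)}X^{(b)\top}-\lfloor P/k\rfloor\,\mathbb I\big)/n .$$

An *epoch* consists of $W$ consecutive tasks, numbered $1,\dots,W$. A *path* $\pi=(b_1,\dots,b_\ell)$, with $1\le\ell\le L$, is a sequence of distinct batches from tasks $t_1,\dots,t_\ell$ of the epoch, with $t_\ell=W$. It is *causal* if $t_1\le\dots\le t_\ell$. Summing either over all paths or over causal paths, define

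$$w(\pi)=r(t_1)\prod_{i=2}^\ell r(t_i-t_{i-1}),\qquad \Phi=\sum_\pi w(\pi)B_{b_\ell}\cdots B_{b_1},\qquad G=\sum_\pi w(\pi)^2(\lambda/k)^\ell .$$

**Lemma C.1.** *One can choose $W,L,k$ so that $G>1$, using all paths if $\lambda\kappa>1$ and using causal paths if $\lambda\kappa_+>1$.*

*Proof.* As $k\to\infty$, each admissible time sequence contributes $\lambda^\ell w^2$ to $G$. It suffices to make the sum of these contributions exceed $1$.

For all paths, consider $T=(\lambda r(i-j)^2)_{i,j\le W}$. Its top eigenvalue is at least $\mathbf 1\cdot T\mathbf 1/W$, which tends to $\lambda\kappa$. Fix $W$ so that it exceeds $1$. The matrix is primitive because $r(1)\neq0$. Thus the contribution $\lambda r(1)^2(T^{\ell-1})_{W1}$ of sequences with $t_1=1$ tends to infinity with $\ell$.

For causal paths, choose $J$ with $\beta=\lambda\sum_{j=0}^Jr(j)^2>1$. Sequences with $t_1=1$ and $\ell-1$ increments in $[0,J]$ have total contribution $\lambda r(1)^2\beta^{\ell-1}$. They have at most $\ell J+1$ endpoints. Take $\ell$ large, and let $W$ be the endpoint with the largest contribution. ∎

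**Proposition C.2.** *Suppose $G>1$. Let $v_0\sim\mathcal N(0,\mathbb I)$ and $v_e=\Phi_ev_{e-1}$, where $\Phi_e$ is the filter of the $e$-th epoch. Let $N=\lceil C_0\log n\rceil$ with $C_0$ large, and let $u$ be $u_{NW}$ or $u_{NW+1}$. For every $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$ such that, with probability at least $1-\varepsilon-o(1)$,*

$$|u\cdot v_N|\ge c_\varepsilon|v_N|\qquad\text{and}\qquad|v_N|\ge c_\varepsilon .$$

*Proof.* With probability tending to one, $|u_i\cdot u_j-r(i-j)|\le n^{-1/3}$ for all $0\le i,j\le NW+1$. Condition on such features. All estimates below are uniform over them.

*One epoch.* A batch from task $t$ has mean $\rho^2(\lfloor P/k\rfloor/n)\,u_tu_t^\top$. The batches of a path are independent, so

$$\bar\Phi_e:=\mathbb E\Phi_e=u_{eW}f_e^\top,\qquad|f_e|\le C,\qquad G_e:=f_e\cdot u_{(e-1)W}=G+o(1).$$

The filter is a fixed polynomial in the matrices $X^{(b)}/\sqrt n$, whose operator norms have bounded moments. The Gaussian Poincaré inequality gives, for fixed $a$ and $v$,

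$$\operatorname{Var}(a\cdot\Phi_ev)\le C|a|^2|v|^2/n .\tag{10}$$

Let $\Pi_e$ project onto the span of the epoch's features. The matrix $\mathbb E\Phi_e^\top\Phi_e$ is bounded and commutes with every orthogonal map fixing those features. It is therefore scalar on their orthogonal complement, and this scalar is $\mathbb E\|\Phi_e\|_F^2/n+o(1)$.

Removing the spikes changes $\Phi_e$ by a matrix of bounded rank, which does not affect the limit. Independent Wishart matrices are asymptotically free (Mingo & Speicher, 2017). Hence, in the normalized trace, products of the centered matrices along different paths are asymptotically orthogonal, and a product of length $\ell$ has squared norm tending to $(\lambda/k)^\ell$. It follows that

$$\mathbb E|\Phi_ev|^2\le(G+o(1))|v|^2+C|\Pi_ev|^2 .\tag{11}$$

*Many epochs.* We consider both the Gaussian start and the auxiliary start $v_0=u_0$. Put $\mu_e=G_1\cdots G_e$, with $\mu_0=1$, and $x_e=\mathbb E|v_e|^2/\mu_e^2$. We have the martingale decomposition

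$$v_e=\bar\Phi_e\cdots\bar\Phi_1v_0+\sum_{j=1}^e\bar\Phi_e\cdots\bar\Phi_{j+1}(\Phi_j-\bar\Phi_j)v_{j-1}.$$

For $j<e$, the product $\bar\Phi_e\cdots\bar\Phi_{j+1}$ equals $(\mu_e/\mu_{j+1})u_{eW}f_{j+1}^\top$. By (10), the projection of the sum on any fixed unit vector has second moment at most

$$\frac{C\mu_e^2}n\sum_{j<e}x_j .\tag{12}$$

For either start, the projection of the first term has second moment at most $C\mu_e^2$. Fix $\beta\in(1/G,1)$. For large $n$, (11) now gives

$$x_{e+1}\le\beta x_e+C\Big(1+\frac1n\sum_{j<e}x_j\Big).$$

Summing over $e$ and using $N=o(n)$ yields $\sum_{e\le N}x_e\le C(x_0+N)$.

For the Gaussian start, $x_0=n$. Hence $x_{e+1}\le\beta x_e+C$, and $x_N\le C$ when $C_0$ is large.

For the start $u_0$, the bound (12) is $o(\mu_e^2)$. Writing $\Psi=\Phi_N\cdots\Phi_1$, we get $u\cdot\Psi u_0=\mu_N(u\cdot u_{NW}+o(1))$. Thus $|\Psi^\top u|\ge|r(1)|\mu_N/2$ with probability tending to one.

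Return to the Gaussian start. Given $\Psi$, the variable $u\cdot v_N$ is centered Gaussian with standard deviation $|\Psi^\top u|$. It therefore exceeds a constant times $\varepsilon\mu_N$ in absolute value, except with probability $\varepsilon/2+o(1)$. By Markov's inequality, $|v_N|\le C\mu_N/\sqrt\varepsilon$ except with probability $\varepsilon/2$. Since $\mu_N\ge1$, both claims follow. ∎

**Memory.** The filter with all paths is computed by storing one epoch. The causal filter needs only a constant number of vectors: for each task of the epoch and each length, store the sum of the weighted partial products ending there, applied to the incoming vector. A causal path never returns to a task, so distinctness of batches is checked within the current task.

With probability tending to one, all matrices involved have bounded norm, and the computation has $O(\log n)$ stages. Keeping $O(\log n)$ bits per number therefore changes $v_N$ by $o(1)$.

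**Proof of Theorem 3.2(a).** Start $NW$ tasks before the horizon and use all paths. Apply Lemma C.1 and Prop. C.2 with $\varepsilon=1/2$, and output $v_N/|v_N|$. ∎

### C.2 Proof of Theorem 3.1(b)

We may assume $\lambda\kappa_+>1$. Run the causal filter, and relabel time so that the next task is task $1$. On the success event of Prop. C.2, we have a unit vector $v$ with $p=(v\cdot u_1)^2\ge c_\varepsilon^2-o(1)$. We work on this event. The law of the tasks is unchanged when all features change sign, so we may assume $v\cdot u_1>0$.

Put $q_1=c_\varepsilon^2/2$ and run the scalar recursion of Lemma A.1(c) for $L$ steps. We construct vectors $y_t=\theta_t+\xi_t$, $t\le L$, with the following property:

> $|\xi_t|^2/n\to1/s(q_t)$, and $\xi_t\cdot w=o(n)$ for every $w\in\{\theta_1,\dots,\theta_L,y_1,\dots,y_{t-1}\}$.

Thus the normalized inner products of these vectors match the covariances of the scalar model.

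*First task.* With $A=X_1X_1^\top/n$, the statistic $\hat p=(v\cdot Av-\alpha)/(\alpha\rho)$ satisfies $\hat p-p\to0$. The vector $Av-\alpha v$ equals $\alpha\rho\sqrt p\,u_1$ plus a fluctuation. The fluctuation has squared norm $\alpha(1+\rho p)+o(1)$ and vanishing projection on each fixed unit vector. Hence

$$\frac{\sqrt n\,(Av-\alpha v)}{\alpha\rho\sqrt{\hat p}}$$

is $\theta_1$ plus noise of normalized squared norm $1/s(p)+o(1)$. Add independent Gaussian noise of variance $1/s(q_1)-1/s(\hat p)$ per coordinate to obtain $y_1$.

*Later tasks.* Let $m$ be the linear combination of $y_1,\dots,y_{t-1}$ that predicts $\vartheta_t$ in the scalar model. With $\sigma=\sigma_t$, both $|m|^2/n$ and $m\cdot\theta_t/n$ tend to $1-\sigma$. Form $R$ from $X_t$ and set

$$y_t=\frac{Rm-\tau m}{1-\tau}.$$

Since $q_t=1-\tau\sigma$, we have $q_t-\tau(1-\sigma)=1-\tau$. Lemma A.2(b) then gives $w\cdot y_t=w\cdot\theta_t+o(n)$ for every required $w$.

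By Lemma A.2(b) and (c), $\theta_t\cdot Rm/n\to q_t$ and $|Rm|^2/n\to q_t$. Consequently $|\theta_t-Rm|^2/n\to\tau\sigma$. On the other hand,

$$\theta_t-Rm=\tau(\theta_t-m)-(1-\tau)\xi_t,$$

and the two terms are asymptotically orthogonal. Comparing norms gives $|\xi_t|^2/n\to\tau\sigma/(1-\tau)=1/s(q_t)$, which completes the induction.

At time $L$, output $Rm/|Rm|$. Its squared overlap tends to $q_L$. By Lemma A.1(c), we can fix $L$ with $q_L\ge q_*-\varepsilon$. The expected squared overlap is then at least $q_*-2\varepsilon-o(1)$; rename $\varepsilon$. The learner uses the last $O(\log n)$ tasks and stores a constant number of vectors at precision $O(\log n)$. ∎

## D THE LIMIT OF UNLIMITED MEMORY

We prove Thm. 3.2(b). Let $\mathsf P_T$ be the law of $T$ consecutive tasks, and let $\mathsf Q_T$ be their law without spikes. Assume $\lambda\kappa<1$.

*Step 1: a fixed window.* We show that $\mathrm{KL}(\mathsf P_L\|\mathsf Q_L)=o(n)$ for fixed $L$, by a conditional second moment (cf. Perry et al., 2018).

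Condition on the Gram matrix $\Gamma=(u_i\cdot u_j)_{i,j\le L}$ and on the norms $|a_t|$. By convexity, it suffices to bound the average conditional divergence. This divergence is always at most $\frac\rho2\sum_t|u_t|^2|a_t|^2$, so conditioning events of vanishing probability contribute $o(n)$.

Fix $\lambda'\in(\lambda,1/\kappa)$. With probability tending to one, $\rho^2|a_t|^4/P\le\lambda'n$ for all $t\le L$, and $\lambda'\|\Gamma\circ\Gamma\|$ is bounded away from $1$ from below. Here $\circ$ is the entrywise product.

An independent conditional copy of the features is $(Ou_t)_t$, with $O$ a Haar orthogonal matrix. Let $a_t'$ be an independent conditional copy of $a_t$. A uniform unit vector in $\mathbb R^d$ is sub-Gaussian with variance proxy $1/d$, so

$$1+\chi^2=\mathbb E\exp\Big(\rho\sum_t(u_t\cdot Ou_t)(a_t\cdot a_t')\Big)\le\mathbb E\exp\Big(\frac{\lambda'n}2\sum_t(u_t\cdot Ou_t)^2\Big).$$

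For a symmetric matrix $U$ of rank at most $L$, we have $\mathbb Ee^{\langle O,U\rangle}\le e^{\|U\|_F^2/(2(n-L))}$. To see this, diagonalize $U$ and reveal the columns of $O$ one at a time. Linearizing the squares with $z\sim\mathcal N(0,\mathbb I_L)$, and taking $U=\sqrt{\lambda'n}\sum_tz_tu_tu_t^\top$, gives

$$1+\chi^2\le\mathbb E\exp\Big(\frac{\lambda'n}{2(n-L)}\,z\cdot(\Gamma\circ\Gamma)z\Big)=O(1).$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, the claim follows.

*Step 2: arbitrary horizons.* Let $K_T=(r(i-j))_{i,j\le T}$, and let $L$ divide $T$. By data processing from the features to the tasks,

$$\mathrm{KL}(\mathsf P_T\|\mathsf Q_T)=\frac TL\mathrm{KL}(\mathsf P_L\|\mathsf Q_L)+\mathrm{KL}\big(\mathsf P_T\,\|\,\mathsf P_L^{\otimes T/L}\big)\le\frac TL\,o(n)+\frac n2\Big(\frac TL\log\det K_L-\log\det K_T\Big).$$

By Szegő's theorem, $T^{-1}\log\det K_T$ decreases to the finite limit $\frac1{2\pi}\int\log\hat r$. Therefore, uniformly over multiples $T$ of $L$,

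$$\mathrm{KL}(\mathsf P_T\|\mathsf Q_T)\le nT\big(\epsilon_L+o(1)\big),\qquad\epsilon_L\to0\text{ as }L\to\infty.\tag{13}$$

*Step 3: tracking would contradict (13).* Add $P'=\lfloor\alpha'n\rfloor$ samples to each task, with $\alpha'>0$ so small that $\rho^2(\alpha+\alpha')\kappa<1$. Then (13) holds for the enlarged tasks.

Suppose a learner has expected squared overlap $q\le1$ at time $t_0$. By stationarity, shifted copies give unit vectors $v_t$ with the same overlap for all $t_0\le t\le T$, using only the original samples.

The reference law is a product. By the chain rule and superadditivity, the divergence in (13) is therefore at least the sum over $t$ of the divergences of the added samples $x'_1,\dots,x'_{P'}$ of task $t$, conditioned on all original samples and the seed.

Apply the Donsker–Varadhan inequality to $\beta\sum_i\big((v_t\cdot x_i')^2-1\big)$. For standard Gaussian $z$ and $0\le\beta\le1/4$, we have $\log\mathbb Ee^{\beta(z^2-1)}\le2\beta^2$. Each conditional divergence is thus at least $P'(\beta\rho q-2\beta^2)$. Choose $\beta=\min(\rho,1)q/4$ and let $T\to\infty$:

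$$\frac{P'}{8n}\min(\rho,1)^2q^2\le\epsilon_L+o(1).$$

The bound is uniform over learners and over $t_0$. Letting $n\to\infty$ and then $L\to\infty$ proves the theorem. ∎
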